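# Social bias and reviews in online markets: The exact range of the discrimination gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online labor market model of Monachou and Ashlagi, a share $\rho$ of employers hold a pessimistic prior about minority workers, and all employers learn naively from honest reviews. Minority workers are claimed to earn less at every discount factor. We show that this claim fails in general and determine what replaces it.

We give a necessary and sufficient condition on career length, discounting and review frequency for the gap to be positive in every nondegenerate market. For long, patient careers, we characterize all limiting pairs of majority and minority welfare as tastes and priors vary. If a full career is worth $T$ jobs, bias costs at most $\rho T$, and this is tight. At a fixed review frequency and large $T$, the largest possible gain from bias has order $\min\{\rho T^{3/2},T\}$. The extremal markets depend on $T$. However, in every fixed regular market where a low rating can end a career, apart from a knife-edge case, sufficiently patient and long-lived minority workers earn more than majority workers.

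## 1 Introduction

Online platforms rely on reviews to replace stereotypes with evidence. Reviews, however, come only from employers who chose to hire. Prejudice therefore changes both how often a worker is hired and who gets to evaluate him.

Monachou and Ashlagi [12] model such a market. Their Theorem 1 states that, under uniform matching, minority workers have lower expected welfare than equally skilled majority workers. They then propose directing minority workers away from biased employers. Their argument treats small discount factors by backward induction and extends to all discount factors by a rescaling step. It does not bound the size of the gap.

We ask how far these conclusions can be taken without further assumptions on tastes and priors. Let $\rho\in(0,1)$ be the share of biased employers, $\eta$ the probability that a job is reviewed, $\delta$ the discount factor, and $T$ the discounted length of a career. The first three results below hold for either skill level and range over *rich* markets, in which every hiring and review outcome is always possible.

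1. **Sign.** The gap is positive in every rich market if and only if an always-hired worker expects at least half of his discounted income to come from jobs obtained before he has any review. This holds for all career lengths exactly when $\delta\le 1/(1+\eta)$ (Theorem 1). Thus the rescaling step in [12] cannot be repaired.

2. **Range.** As $T\to\infty$, we find all attainable limits $(x,y)$ of majority and minority welfare divided by $T$ (Theorem 2). Without discounting, they are the points of $[0,1]^2$ with $y\ge x-\rho$. When discounting rather than retirement sets the horizon, they are the points with $y\ge(1-\rho)x^{1/(1-\rho)}$. Both regions contain $(0,1)$.

3. **Critical share.** The largest loss from bias is $\rho T$. For large $\eta T$, the largest gain is of order $T\min\{1,\rho\sqrt{\eta T}\}$. Any share $\rho\gg(\eta T)^{-1/2}$ can move a worker from almost no employment to almost full employment. A share $\rho\ll(\eta T)^{-1/2}$ changes his welfare by only $o(T)$ (Theorem 3).

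4. **Fixed markets.** The markets that attain these extremes are built for the purpose. But the reversal also occurs, for large $T$, in every regular market where hiring starts and can stop, outside one knife-edge case (Theorem 4).

These are statements about a model in which bias affects hiring but never the content of a review. They are not evidence that prejudice helps real workers. Appendix E shows that once bias enters the reviews, a vanishing share of biased employers can destroy almost all of a worker's welfare.

**Related literature.** The closest work is [12]. Its Appendix E.2 raises the possibility of a reversal with Bayesian employers. We find one in its main model, with naive employers.

The underlying force is known. Candidates who clear a higher bar produce better outcomes, which is the logic of Becker's outcome test [3]. Selection among reviewers is studied in [1, 4]. Fryer [7] and Bohren, Imas and Rosenberg [5] obtain reversals in the treatment of workers who have passed an earlier stage. Our results concern expected lifetime welfare at entry.

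In other models, early disadvantages persist because some workers are sampled too little [2, 6, 10]; see [13] for a survey. Theorem 4 shows that such learning traps can have the opposite effect when only some employers are biased. Recent work studies how reputation reduces discrimination [11] and how biased ratings sustain or amplify it [14, 15]. To our knowledge, no earlier work determines the worst-case sign or size of the gap in the model of [12].

## 2 Model

We restate the model of [12] from the viewpoint of one worker.

**Workers and employers.** A worker belongs to the majority or the minority and has skill $Q\in\{H,L\}$. He meets one employer in each period $k=1,\dots,K$. Under *uniform matching*, she is discriminating ($D$) with probability $\rho$ and non-discriminating ($N$) otherwise, independently across periods.

**Beliefs.** The worker's state is $z=(G,n)$, where $n$ counts his reviews and $G$ the good ones. Given $0<G_0<N_0$ and $\beta\in(0,1)$, let
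$$q^N(z)=\frac{G+G_0}{n+N_0},\qquad q^D(z)=\frac{G+\beta G_0}{n+N_0}.$$
A $D$ employer holds belief $q^D$ about a minority worker. In all other meetings the belief is $q^N$.

**Hiring and reviews.** Employer $k$ has an ex ante taste $A_k$ and an ex post shock $P_k$ with mean $\mu_P$. These form two independent, bounded, i.i.d. sequences. With belief $q$, she hires ($m_k=1$) if and only if $A_k+q+\mu_P\ge0$. After hiring, she leaves a review with probability $\eta\in(0,1]$. It is good if and only if $A_k+\mathbf 1_{\{Q=H\}}+P_k\ge0$.

**Markets.** A *market* consists of $G_0,N_0,\beta$ and the laws of $A_k$ and $P_k$. It is *regular* if these laws have continuous positive densities on supports $[\underline a,\bar a]$ and $[\underline p,\bar p]$ with $\bar a+1+\underline p<0<\underline a+\bar p$. It is *rich* if, in addition, $\underline a+\mu_P+1<0<\bar a+\mu_P$. In a rich market, rejection and both kinds of review have positive probability at every belief. This is a strong form of the richness assumption in [12].

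**Welfare.** For $\delta\in(0,1]$, put $w_k=\delta^{k-1}\mathbf 1_{\{k\le K\}}$ and $T=\sum_k w_k$. The welfare of a minority worker of skill $Q$ is
$$W(\rho)=\mathbb E\sum_k w_km_k .$$
A majority worker of the same skill receives $W(0)$. The *discrimination gap* is $d=W(0)-W(\rho)$.

Throughout, $Q$ is fixed and may be either skill level. Constructed markets may depend on $Q$. Unless stated otherwise, $\rho\in(0,1)$.

## 3 Effects of social bias on worker welfare

### 3.1 Delay and selection

Let $h(q)$ be the probability of a hire at belief $q$, and $p(q)$ the probability that a resulting review is good. Let $h_\rho(z)$ and $p_\rho(z)$ be the same quantities for a minority worker in state $z$ who meets a random employer. Call $z$ *open* if $h_0(z)>0$ and *closed* otherwise.

**Lemma 1.** *In every market, $h$ is nondecreasing, and $p$ is nonincreasing where $h>0$. At every open state, $(1-\rho)h_0\le h_\rho\le h_0$, the probability $p_\rho$ is nondecreasing in $\rho$, and*
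$$(1-\rho)\,p_\rho(1-p_0)\le p_0(1-p_\rho).$$

Minority workers thus receive fewer reviews but better ones. To separate the two effects, let $\widetilde W$ be the welfare of a fictitious worker who is hired with probability $h_0(z)$ and whose reviews are good with probability $p_\rho(z)$.

**Lemma 2.** *In every market, $\max\{W(0),W(\rho)\}\le\widetilde W\le W(\rho)+\rho T$.*

### 3.2 The sign of the gap

With the convention $0^0=1$, define
$$S=\sum_{k=1}^K\delta^{k-1}\big(2(1-\eta)^{k-1}-1\big).$$

**Theorem 1.** *Fix $K,\delta,\eta,\rho$. If $S\ge0$, then $d>0$ in every rich market. If $S<0$, there is a rich market in which $W(\cdot)$ is strictly increasing on $[0,1]$, so that $d<0$. Moreover, $S\ge0$ for all $K$ if and only if $\delta\le1/(1+\eta)$.*

When every job is reviewed, the condition is $T\le2$. Three periods with $\delta=2/3$ already allow a reversal.

### 3.3 The attainable welfare region

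For $\zeta\in[0,1)$ and $x\in[0,1]$, let
$$L_\zeta(x)=\frac{1-\rho}{1-\zeta}\Big[\big(\zeta+(1-\zeta)x\big)^{1/(1-\rho)}-\zeta\Big]^+ ,\qquad L_1(x)=(x-\rho)^+ .$$

**Theorem 2.** *Fix $\rho$, $\eta$ and a sequence of pairs $(K,\delta)$ with $T\to\infty$ and $\delta^K\to\zeta$. There is a sequence of rich markets along which*
$$\big(W(0)/T,\;W(\rho)/T\big)\to(x,y)$$
*if and only if $0\le x\le1$ and $L_\zeta(x)\le y\le1$. The condition is also necessary for markets that are not rich.*

The lower boundary comes from careers that begin with a long wait for reviews, which bias prolongs.

The upper boundary comes from a market with a thin band of beliefs in which only employers who will be satisfied hire. Below the band nobody hires. A worker whose rating falls quickly jumps over the band. A worker who collects more good reviews on the way down lands in it and is safe. Selection lengthens a descent of $j$ steps by a relative amount of order $\rho$, while chance changes it by order $j^{-1/2}$. This comparison also explains the next result.

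### 3.4 How many biased employers does it take?

**Theorem 3.** *Let suprema range over rich markets, for given $K,\delta,\eta,\rho$.*

1. *$\sup d=\rho T$.*
2. *$\sup(-d)\le T\min\{1,2\rho\sqrt{\eta T}\}$. There are absolute constants $c,M_0>0$ such that, whenever $\eta T\ge M_0$,*
$$\sup(-d)\ge c\,T\min\{1,\rho\sqrt{\eta T}\}.$$
3. *Along any sequence of parameters with $\rho^2\eta T\to\infty$, there are rich markets with $W(0)/T\to0$ and $W(\rho)/T\to1$.*

*Both upper bounds hold in all markets.*

These results do not conflict with Theorem 2 of [12], which shows that beliefs about both groups have the same limit in a fixed rich market. They show that this convergence gives no welfare comparison that is uniform over markets.

### 3.5 Markets in which hiring can stop

Proposition 3 of [12] observes that hiring may stop forever if $\bar a+\mu_P<0$. In this regime the reversal needs no special construction.

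**Theorem 4.** *Fix $\eta$ and a regular market with $t:=-\bar a-\mu_P\in(0,G_0/N_0)$. Let $u^*=\mathbb P(\bar a+\mathbf 1_{\{Q=H\}}+P_k\ge0)$, and let $T\to\infty$.*

1. *If $u^*>t$, then $W(\rho)/T$ converges to a limit that is strictly increasing in $\rho\in[0,1)$.*
2. *If $u^*<t$, then $W(\rho)$ converges to a finite limit that is strictly increasing in $\rho\in[0,1)$.*

*In both cases, for each $\rho\in(0,1)$, we have $d<0$ for all large $T$.*

A career ends only when the $N$ employers give up, and they use the same rule for both groups. Biased employers improve the worker's reviews without moving this boundary.

**Corollary 1.** *Fix $\rho,\beta,\eta$. There is $c'>0$ such that, for all large $T$, some rich market with bias $\beta$ and log-concave densities has $d\le-c'T$ for both skill levels at once.*

## 4 Policy design

A *policy* matches every worker in every period. The group $e_k$ of his $k$th employer may depend on the past in any way, but the period-$k$ shocks are independent of the past and of $e_k$. Majority welfare is $W(0)$ under every policy.

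**Proposition 1.** *In every market and under every policy, the discrimination gap is at most $\mathbb E\sum_kw_k\mathbf 1_{\{e_k=D\}}$.*

Limiting exposure to biased employers therefore limits the harm they can do. It need not raise welfare.

Call a policy *diluting* if each minority worker is assigned a share $\rho'\le\rho$ on arrival, independently of skill, and is then matched uniformly with that share. We require $\rho'<\rho$ with positive probability. Perfect screening is the case $\rho'=0$. The steady state of directed matching described at the end of the proof of Lemma C.2 in [12] also has this form: no employer is labelled $N$, and the learning pool has a reduced share of $D$ employers.

**Corollary 2.**

1. *If $S<0$, there is a rich market in which every diluting policy strictly lowers the welfare of minority workers of skill $Q$.*
2. *In either case of Theorem 4, each fixed diluting policy strictly lowers it for all large $T$.*
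3. *Perfect screening raises it by at most $\rho T$. If $\rho^2\eta T\to\infty$, perfect screening lowers it by $(1-o(1))T$ in some rich markets.*

In the market of part 1, dilution does bring the two groups closer, but only by making minority workers worse off.

## 5 Conclusion and open questions

In this model, belief-based bias delays careers and improves the selection of reviewers. Delay costs at most one job per biased encounter, whereas selection can decide an entire career. A general welfare guarantee for screening therefore needs short horizons or further assumptions on the market.

We have not determined the best constants in Theorem 3(2) or the case $u^*=t$ of Theorem 4. It would also be useful to find natural conditions on tastes that give $d>0$ at all horizons. By Corollary 1, log-concavity is not enough.

## Appendix

Appendix A sets up the tools used throughout. Appendices B and C prove the results of Sections 3 and 4. Appendix D collects auxiliary estimates, and Appendix E treats taste-based bias.

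## A Review paths, values and step markets

### A.1 Review paths

For $\rho<1$, the *review path* $z_0=(0,0),z_1,\dots$ lists the states after successive reviews. It is a Markov chain that takes a good step with probability $p_\rho(z)$. At closed states we let it take bad steps forever, so it stays closed.

For a sequence $\mathbf f=(f_n)_{n\ge0}$ in $[0,1]$, let $\Phi(\mathbf f)$ be the welfare of a worker who is hired with probability $f_n$ while he has $n$ reviews. Given the review path, the waiting times between reviews are independent and geometric with parameters $\eta h_\rho(z_n)$. Hence
$$W(\rho)=\mathbb E\,\Phi\big((h_\rho(z_n))_n\big),\qquad \widetilde W=\mathbb E\,\Phi\big((h_0(z_n))_n\big),\tag{A.1}$$
where both expectations use the path with share $\rho$.

Let $\nu_i$ be the time of the $i$th success in independent Bernoulli$(1-\rho)$ trials, and put $v_i=\mathbb E\,w_{\nu_i}$. Then $v_i\le w_i$ and $\sum_iv_i=(1-\rho)T$.

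**Lemma A.1.** *(a) $\Phi$ is nondecreasing in $\mathbf f$. It equals $fT$ on the constant sequence $f$, and it is at most $m/\eta$ if $f_m=0$.*

*(b) If $a_i$ is the probability of a hire in period $i$ under $\mathbf f$, then*
$$\Phi((1-\rho)\mathbf f)=\sum_ia_iv_i\ge\Phi(\mathbf f)-\rho T.$$

*Proof.* Let $\tau_n$ be the period of the $n$th review, and set $w_\infty=0$. In each period, the probability of a review is $\eta$ times that of a hire. So
$$\Phi(\mathbf f)=\eta^{-1}\sum_{n\ge1}\mathbb E\,w_{\tau_n}.\tag{A.2}$$
Raising $\mathbf f$ makes each $\tau_n$ stochastically smaller, and $w$ is nonincreasing. This gives (a).

For (b), realize $(1-\rho)\mathbf f$ by skipping each period independently with probability $\rho$ and following $\mathbf f$ in the others. This gives the equality. Finally, $\sum_ia_i(w_i-v_i)\le\sum_i(w_i-v_i)=\rho T$. $\square$

**Lemma A.2.** *Let $0\le\rho\le\rho'<1$. Review paths $z$ and $z'$ with these shares, started from $(G,n)$ and $(G',n)$ with $G\le G'$, can be coupled so that $z'$ always has at least as many good reviews. In particular, $h_0(z_i)\le h_0(z_i')$ for all $i$.*

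*Proof.* When the states agree, use a common uniform variable and $p_\rho\le p_{\rho'}$. Otherwise move independently. The difference in good reviews changes by at most one per step, so it cannot become negative. $\square$

### A.2 Value functions

Let $V_k(z)$ be a majority worker's expectation of $\sum_{i\ge k}w_im_i$ from state $z$ in period $k$. Put $R_k=\sum_{i>k}w_i$, so that $0\le V_{k+1}\le R_k$. Write $z^+$ and $z^-$ for the states after a good and a bad review, and define
$$J(p)=w_k+\eta\big[pV_{k+1}(z^+)+(1-p)V_{k+1}(z^-)-V_{k+1}(z)\big],$$
$$\Lambda_k(z)=h(q^N)J(p(q^N))-h(q^D)J(p(q^D)).$$
A term with $h=0$ is zero. The first term of $\Lambda_k(z)$ equals $V_k(z)-V_{k+1}(z)$.

Let $Z_k$ be a minority worker's state at the start of period $k$. Given the past and $e_k$, the variable $V_k(Z_k)-w_km_k-V_{k+1}(Z_{k+1})$ has mean $\mathbf 1_{\{e_k=D\}}\Lambda_k(Z_k)$. Summing over $k$ gives, under every policy,
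$$d=\mathbb E\sum_{k=1}^K\mathbf 1_{\{e_k=D\}}\Lambda_k(Z_k).\tag{A.3}$$
This is the standard performance difference identity [9].

### A.3 Step markets

In a *step market*, each employer has one of finitely many types, drawn independently of her group. Type $i$ hires if and only if her belief is at least $\theta_i\in(0,2]$. For some cutoff $\theta^*\in(0,1]$ different from every $\theta_i$, types with $\theta_i<\theta^*$ leave only good reviews and the others leave only bad ones. We call them *good* and *bad* types. Lemmas 1, 2 and the identities above apply unchanged.

**Lemma A.3.** *Fix $K,\delta,\eta,Q$ and a step market. There are rich markets whose functions $W(\cdot)$ and $W'(\cdot)$ converge uniformly on $[0,1]$ to those of the step market.*

*Proof.* Keep $G_0,N_0,\beta$, and let $\xi\downarrow0$.

With probability $1-\xi$, draw a type $i$ and let $A_k$ be $-\theta_i$ plus triangular noise on $[0,\xi]$. Otherwise let $A_k$ be uniform on $[-3,3]$.

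With probability $1-\xi$, let $P_k$ be $\theta^*-\mathbf 1_{\{Q=H\}}$ plus triangular noise on $[-\xi,\xi]$. Otherwise let it be uniform on an interval that contains $[-5,5]$ and is centered so that $\mu_P=0$.

This market is rich. At each belief, including beliefs equal to a threshold, the probability of each hiring and review outcome converges to its value in the step market. The function $W$ is a polynomial in $\rho$ and finitely many of these probabilities. $\square$

It therefore suffices to give all examples as step markets.

## B Proofs from Section 3

**Proof of Lemma 1.** The hiring event $\{A_k\ge-\mu_P-q\}$ grows with $q$. So $h$, $hp$ and $h(1-p)$ are nondecreasing, and the bounds on $h_\rho$ follow from $q^D<q^N$.

The function $u(a)=\mathbb P(a+\mathbf 1_{\{Q=H\}}+P_k\ge0)$ is nondecreasing, so
$$p(q)=\mathbb E[u(A_k)\mid A_k\ge-\mu_P-q]$$
is nonincreasing. The number $p_\rho$ is an average of $p(q^N)$ and $p(q^D)$. The weight on the latter is $\rho h(q^D)/h_\rho$, which is nondecreasing in $\rho$.

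The last inequality follows by multiplying $h_\rho p_\rho\le h_0p_0$ and $(1-\rho)h_0(1-p_0)\le h_\rho(1-p_\rho)$. $\square$

**Proof of Lemma 2.** By (A.1), Lemma 1 and Lemma A.1, we have $\widetilde W-\rho T\le W(\rho)\le\widetilde W$. Lemma A.2 and monotonicity of $\Phi$ give $W(0)\le\widetilde W$. $\square$

**Proof of Theorem 1.** Exchanging sums gives
$$S=\sum_{k=1}^K(1-\eta)^{k-1}(w_k-\eta R_k).\tag{B.1}$$
Write $w_k-\eta R_k=w_kc_k$. Then $c_k=1-\eta(\delta+\dots+\delta^{K-k})$ is increasing in $k$, and $c_K=1$.

*Suppose that $S\ge0$ and the market is rich.* The tastes at which $N$ hires and $D$ does not have probability $D(z)=h(q^N)-h(q^D)>0$. Such a hire earns $w_k$ and changes the state with probability $\eta$. Hence
$$\Lambda_k(z)\ge D(z)\,w_kc_k.$$
For $k<K$ this is strict, since $V_{k+1}>0$. For $K=1$, the claim $d>0$ is immediate.

Each state is entered at most once. If the worker is first in state $z$ in period $k_0$, he is still there in period $k\ge k_0$ with probability $\phi^{k-k_0}$, where $\phi=1-\eta h_\rho(z)\ge1-\eta$. By (A.3), it suffices to prove
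$$\sum_{k=k_0}^K\phi^{k-k_0}w_kc_k\ge0.\tag{B.2}$$

If $\eta=1$, then $c_1=S\ge0$ and every term is nonnegative. If $\eta<1$, the sequence $r_k=\mathbf 1_{\{k\ge k_0\}}\phi^{k-k_0}/(1-\eta)^{k-1}$ is nondecreasing. Let $k^*$ be the first index with $c_k\ge0$. Then $(r_k-r_{k^*})c_k\ge0$ for all $k$. By (B.1), the sum in (B.2) is at least $r_{k^*}S\ge0$.

*Suppose that $S<0$.* Take $G_0=1$, $N_0=2$, $\beta=4/5$. Use a good type with threshold $0.35$ and mass $1-\epsilon$, and a bad type with threshold $0.45$ and mass $\epsilon$.

If no bad type appears, the worker is always hired. Suppose exactly one appears, in period $k$. There are three cases.

- The worker already has a review. Then both beliefs are at least $0.6$, and they stay at least $0.45$ after one bad review. He loses nothing.
- He has no review and the employer is $D$. Her belief is $0.4$, so she rejects him. He loses $w_k$.
- He has no review and the employer is $N$. She hires him. With probability $\eta$, her review lowers $q^N$ to $1/3$, and he loses $R_k$.

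Therefore, for some polynomial $\Pi$,
$$W(\rho)=T-\epsilon\sum_k(1-\eta)^{k-1}\big[\rho w_k+(1-\rho)\eta R_k\big]+\epsilon^2\Pi(\epsilon,\rho).$$
By (B.1), $W'(\rho)=-\epsilon S+O(\epsilon^2)$ uniformly on $[0,1]$. This is positive for small $\epsilon$. Now apply Lemma A.3.

*Finally,* the terms defining $S$ change sign once, from positive to negative. So all partial sums are nonnegative if and only if $\delta<1$ and $\frac2{1-\delta(1-\eta)}\ge\frac1{1-\delta}$. This is equivalent to $\delta\le1/(1+\eta)$. $\square$

The next lemma is the main construction. For an integer $j\ge1$ and $\epsilon\in(0,1/4]$, put
$$a=2\epsilon,\qquad a'=\frac{\epsilon(2-\rho)}{1-\rho\epsilon},\qquad a''=\frac\epsilon{1-\epsilon}.$$
Let $X$ be a sum of $2j$ independent geometric variables on $\{1,2,\dots\}$, of which $j$ have parameter $a$ and $j$ have parameter $a''$. Define $Y$ in the same way with $a'$ in place of $a$.

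**Lemma B.1 (Ladder market).** *Let $m\ge1$ be an integer and $\gamma\in(0,1]$. Put $\pi_0=\mathbb P(X\ge m)$, $\pi_\rho=\mathbb P(Y\ge m)$, $g=\gamma(1-2\epsilon)$ and $n^*=2(j+1)^2(2j+1)m$. There is a step market such that, for all $K,\delta,\eta$,*
$$\pi_0\,gT\le W(0)\le\pi_0\gamma T+m/\eta,\tag{B.3}$$
$$\pi_\rho\, gT-\min\Big\{\rho T,\frac{n^*}{\eta(1-\rho)}\Big\}\le W(\rho)\le\pi_\rho\gamma T+m/\eta,\tag{B.4}$$
$$-d\ge(\pi_\rho-\pi_0)(gT-m/\eta)-\rho T.\tag{B.5}$$

*Proof.* Set $N_0=4j(j+1)m$, $G_0=N_0-1$ and $\beta=1-j/G_0$. A mass $1-\gamma$ of employers has threshold $2$ and never hires. The other types are as follows.

| Type | Mass | Reviews | $1-\theta_i$ |
|---|---|---|---|
| 1 | $g$ | good | $1/((2j+1)m)$ |
| 2 | $\gamma\epsilon$ | bad | $1/((2j+2)m)$ |
| 3 | $\gamma\epsilon$ | bad | $1/((4j+4)m)$ |

Let $\ell$ be one plus the number of bad reviews. Then $1-q^N=\ell/(n+N_0)$ and $1-q^D=(\ell+j)/(n+N_0)$. So an $N$ employer of type $i$ hires if and only if $\ell\le b_i(n)$, and a $D$ employer if and only if $\ell+j\le b_i(n)$, where
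$$b_1(n)=2j+1+\frac{n-m}{(2j+1)m},\qquad b_2(n)=2j+\frac n{(2j+2)m},\qquad b_3(n)=\frac{b_2(n)}2 .$$
We will also use
$$b_1(n)-b_2(n)=\frac{n+N_0}{(2j+1)(2j+2)m}.\tag{B.6}$$

*The early phase.* For $n<m$ we have $\lfloor b_1\rfloor=\lfloor b_2\rfloor=2j$ and $\lfloor b_3\rfloor=j$.

- If $\ell\le j$, then $N$ employers of types 1–3 and $D$ employers of types 1–2 hire. A review is bad with probability $a$ for the majority and $a'$ for the minority.
- If $j<\ell\le2j$, only $N$ employers of types 1–2 hire. A review is bad with probability $a''$ for both groups.
- If $\ell=2j+1$, the state is closed.

So the path closes with fewer than $m$ reviews with probability $1-\pi_0$ for the majority and $1-\pi_\rho$ for the minority.

*The path cannot first close later.* A good review keeps a state open. A bad review at a state with $n$ reviews requires $\ell\le\lfloor b_2(n)\rfloor$. It therefore suffices to check that
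$$\lfloor b_2(n)\rfloor+1\le b_1(n+1)\qquad\text{whenever } n+1\ge m.$$
If $n<(2j+2)m$, the left side is $2j+1$ and the inequality holds. Otherwise (B.6) is at least $1$, and it holds again.

*Surviving paths.* On a path that never closes, $g\le h_0(z_n)\le\gamma$ for all $n$. The preceding argument also gives $\ell\le b_2(n)+1$ throughout. For $n\ge n^*$, (B.6) is at least $j+1$, so $D$ employers of type 1 hire too. Thus $h_\rho(z_n)\ge(1-\rho)g$ for $n<n^*$, and $h_\rho(z_n)\ge g$ afterwards.

A worker with exactly these hiring probabilities spends an expected $n^*/(\eta(1-\rho)g)$ periods with fewer than $n^*$ reviews. His welfare is therefore at least $gT-\min\{\rho T,\,n^*/(\eta(1-\rho))\}$. Paths that close contribute at most $m/\eta$. Now (A.1) and Lemma A.1 give (B.3) and (B.4).

For (B.5), couple the two paths by Lemma A.2. The contribution to $\widetilde W-W(0)$ is always nonnegative. With probability $\pi_\rho-\pi_0$ only the minority path survives, and then the contribution is at least $gT-m/\eta$. Conclude with Lemma 2. $\square$

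**Proof of Theorem 2.** We have $\delta\to1$ and $(1-\delta)T\to1-\zeta$. Also $K/T\to\bar s:=-\ln\zeta/(1-\zeta)$, read as $1$ for $\zeta=1$ and $\infty$ for $\zeta=0$. Let
$$\omega(s)=e^{-(1-\zeta)s}\mathbf 1_{\{s<\bar s\}},\qquad F(s)=\int_s^\infty\omega .$$
Then $F(0)=1$, and direct substitution gives
$$L_\zeta(F(s))=(1-\rho)F\big(s/(1-\rho)\big).$$

For almost every $s$ we have $w_{\lceil sT\rceil}\to\omega(s)$. By the law of large numbers, $v_{\lceil sT\rceil}\to\omega(s/(1-\rho))$ for almost every $s$. In each case the integral over $s>0$ equals that of the limit. By Scheffé's lemma, both convergences hold in $L^1$.

*Necessity.* Let $a_i$ be the majority's hiring probability in period $i$. Couple the majority path $z$ and the minority path $z'$ by Lemma A.2. Then $h_\rho(z'_n)\ge(1-\rho)h_0(z_n)$, so Lemma A.1 gives $W(\rho)\ge\sum_ia_iv_i$.

Put $f(s)=a_{\lceil sT\rceil}\in[0,1]$ and $r(s)=\omega(s/(1-\rho))/\omega(s)$ on $(0,\bar s)$. Then
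$$W(0)/T=\int f\omega+o(1),\qquad W(\rho)/T\ge\int fr\omega+o(1).$$
We claim that $\int fr\omega\ge L_\zeta(\int f\omega)$. This is trivial if $\int f\omega=0$. Otherwise choose $s_0\in[0,\bar s)$ with $F(s_0)=\int f\omega$. Since $r$ is nonincreasing, with $r(0)=1$,
$$\int\big(f-\mathbf 1_{[s_0,\infty)}\big)\big(r-r(s_0)\big)\,\omega\ge0 .$$
Hence $\int fr\omega\ge\int_{s_0}^{\bar s} r\omega=L_\zeta(F(s_0))$, as claimed. Continuity of $L_\zeta$ gives $y\ge L_\zeta(x)$.

*Sufficiency.* The set of attainable limits is closed, by a diagonal argument. It is therefore enough to approximate the points in the following two cases.

*Case $0<x<y\le1$.* Fix $\epsilon$ and let $j\to\infty$. By the central limit theorem, we can choose $m=\mathbb EX+O(\sqrt j)$ with $\pi_0\to x/y$. By Lemma D.2(a), $\mathbb EY-\mathbb EX$ has order $j$ and $\operatorname{Var}Y=O(j)$. So $\pi_\rho\to1$.

Use Lemma B.1 with $\gamma=y$. For fixed $j$, (B.3) and (B.4) place every limit point of the welfare pair within $2\epsilon$ of $(\pi_0y,\pi_\rho y)$ in each coordinate. Now take $j$ large and $\epsilon$ small.

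*Case $0<x<1$ and $L_\zeta(x)<y\le x$.* Choose $s$ with $F(s)=x$. For parameters $\alpha\in[0,1]$ and $s'\ge0$, set
$$\epsilon=T^{-1/2},\quad j=\lceil s\epsilon\eta T\rceil,\quad n_1=\lfloor\alpha j\rfloor,\quad n_2=3j+\lceil s'\eta(1-\rho)T\rceil .$$
Let $N_0=n_2$, $G_0=n_2-1$ and $(1-\beta)G_0=(n_2-j)/(n_2+j)$. Use two good types, with masses $\epsilon$ and $1-\epsilon$ and thresholds
$$\theta_1=q^D(n_1,n_1),\qquad\theta_2=q^D(n_2,n_2)=q^N(j,j).$$
We have $\theta_1\le q^N(0,0)$, because $(n_2+j)(n_2+n_1)\le2n_2^2$. All reviews are good, and the hiring probabilities are as follows.

| Reviews | $n<n_1$ | $n_1\le n<j$ | $j\le n<n_2$ | $n\ge n_2$ |
|---|---|---|---|---|
| Majority | $\epsilon$ | $\epsilon$ | $1$ | $1$ |
| Minority | $(1-\rho)\epsilon$ | $\epsilon$ | $1-\rho+\rho\epsilon$ | $1$ |

Each phase lasts a sum of independent geometric times with total variance $o(T^2)$. In units of $T$, the majority's $j$th review therefore arrives at a time converging in probability to $s$. For the minority, reviews $j$ and $n_2$ arrive at times converging to $s_1$ and $s_1+s'$, where $s_1=s(1-\alpha+\alpha/(1-\rho))$. Thus
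$$W(0)/T\to x,\qquad W(\rho)/T\to(1-\rho)F(s_1)+\rho F(s_1+s').$$
The last expression is continuous in $(\alpha,s')$. It equals $x$ at $(0,0)$ and tends to $L_\zeta(x)$ for $\alpha=1$ and $s'\to\infty$. So it takes the value $y$. $\square$

**Proof of Theorem 3.** Put $M=\eta T$. Since $R_k\le w_kT$,
$$\sum_k(k-1)w_k=\sum_kR_k\le T^2.\tag{B.7}$$

*Part 1.* Lemma 2 gives $d\le\rho T$. For tightness, take $G_0=4K$, $N_0=8K$, $\beta=1/2$ and one good type with threshold $0.4$. Then $q^N\ge1/2$ and $q^D\le3/8$ throughout the career. So $W(\rho)=(1-\rho)T$.

*Upper bound in part 2.* By Lemma 2, $-d\le\widetilde W-W(0)$. These two workers have the same hiring probability in each state. Hence $-d\le\sum_kw_k\mathrm{TV}_k$, where $\mathrm{TV}_k$ is the total variation distance between their states in period $k$. We show that
$$\mathrm{TV}_k\le2\rho\sqrt{\eta(k-1)}.\tag{B.8}$$

Suppose $\rho\le1/2$. By Lemma 1, at each open state either $p_0=p_\rho$, or their log-odds differ by at most $-\ln(1-\rho)\le2\rho$. By Lemma D.1, one period adds at most $\eta\rho^2/2$ to the Kullback–Leibler divergence between the two chains. The chain rule and Pinsker's inequality give (B.8).

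Suppose $\rho>1/2$. The chains can be coupled to agree until the first review. So $\mathrm{TV}_k\le\min\{1,\eta(k-1)\}\le\sqrt{\eta(k-1)}$, which again gives (B.8).

By Cauchy–Schwarz and (B.7), $-d\le2\rho T\sqrt{M}$. The bound $-d\le T$ is trivial.

*Lower bound in part 2 for $\rho\le1/2$.* Use Lemma B.1 with $\gamma=1$, $\epsilon=1/20$ and $j=\lfloor M/1400\rfloor$. Any $m\le7j/\epsilon$ satisfies $m/\eta\le T/10$. So (B.5) gives
$$-d\ge(0.8\kappa-\rho)T,\qquad\kappa:=\pi_\rho-\pi_0.$$
If $\rho\sqrt j\ge70$, Lemma D.2(b) gives such an $m$ with $\kappa\ge3/4$. Then $-d\ge T/10$.

Otherwise Lemma D.2(c) gives such an $m$ with $\kappa\ge\rho\sqrt j/(216\cdot70)$. For $M_0$ large enough this implies $\rho\le0.4\kappa$. Hence $-d\ge0.4\kappa T\ge c\rho\sqrt M\,T$.

*Lower bound in part 2 for $\rho>1/2$.* Define the *one-strike market* by $N_0=4K$, $G_0=N_0-1$ and $(1-\beta)G_0=1/2$. It has a good type with threshold $1-3/(2N_0)$ and mass $1-\epsilon$, and a bad type with threshold $1-1/N_0$ and mass $\epsilon$.

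During the career, a worker with no bad review is hired by everyone except $D$ employers of the bad type. A worker with one bad review is hired by nobody. So
$$W(\rho)=(1-\rho\epsilon)\sum_kw_k\big(1-(1-\rho)\eta\epsilon\big)^{k-1}.\tag{B.9}$$
With $\epsilon=1/M$, this gives
$$-d\ge\sum_kw_k\Big[\big(1-\tfrac1{2T}\big)^{k-1}-\big(1-\tfrac1T\big)^{k-1}\Big]-\frac TM .$$
Assume $M_0\ge8$, so that $T\ge 8$. For $T/4\le k-1\le2T$, the bracket is at least $\frac{k-1}{2T}(1-1/T)^{2T}\ge1/128$. By (B.7), these indices carry weight at least $T-(T/4+1)-T/2\ge T/8$. Hence $-d\ge T/1024-T/M$, which suffices for large $M_0$.

*Part 3.* We must show that $\sup(-d)/T\to1$. Passing to subsequences, we may assume $\rho\to\rho_*\in[0,1]$. Note that $M\to\infty$.

If $\rho_*=1$, use the one-strike market with $\epsilon=\lambda/M$, where $\lambda=\min\{(1-\rho)^{-1/2},\sqrt M\}$. By (B.9) and (B.7),
$$W(0)\le T/\lambda=o(T),\qquad W(\rho)\ge(1-\epsilon)\big(1-(1-\rho)\lambda\big)T=(1-o(1))T.$$

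If $\rho_*<1$, fix $\epsilon$. Use Lemma B.1 with $\gamma=1$, $j=\lceil576/(\epsilon\rho^2)\rceil$ and $m$ from Lemma D.2(b). Then $\pi_0\le\epsilon$, $\pi_\rho\ge1-\epsilon$ and $m=O(\rho^{-2})=o(M)$. The minimum in (B.4) is $o(T)$: use its first term if $\rho_*=0$, and its second term otherwise, when $n^*$ is bounded. Thus $\liminf(-d/T)\ge1-4\epsilon$. Let $\epsilon\to0$. $\square$

**Proof of Theorem 4.** A state is open if and only if $q^N>t$. By regularity, $u$ is continuous and strictly increasing on $[\underline a,\bar a]$, with values in $(0,1)$. Hence $p$ is strictly decreasing on $(t,t+\bar a-\underline a]$, and $p(t+)=u^*$. Let $n_\rho\in\mathbb N\cup\{\infty\}$ be the index at which the review path first closes.

*Step 1: a strict comparison.* Let $0\le\rho<\rho'<1$. Under the coupling of Lemma A.2, $n_\rho\le n_{\rho'}$.

Choose a state $z^*$ with $t<q^D(z^*)<t+\bar a-\underline a$. It exists because the values of $q^D$ are dense in $[0,1]$. It can be reached through open states by taking its good reviews first. At this state $h(q^D)>0$ and $p(q^D)>p(q^N)$, so $p_\rho(z^*)<p_{\rho'}(z^*)$.

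For any $i$, the following event therefore has positive probability. Both paths reach $z^*$ together and separate there. For the next $i$ steps, the lower path takes only bad steps and the upper path only good steps. For large $i$, the lower path has then closed, while the upper path has $q^N$ arbitrarily close to $1$.

*Step 2: the case $u^*<t$.* The quantity $G+G_0-t(n+N_0)$ is positive at open states and exceeds $-1$ at the first closed state. At open states its drift is at most $u^*-t<0$. By optional stopping, $\mathbb En_\rho\le(G_0+1)/(t-u^*)$.

As $T\to\infty$, each $w_k$ tends to $1$. By (A.2) and dominated convergence, $W(\rho)\to\mathbb En_\rho/\eta$. This is strictly increasing in $\rho$ by Step 1.

*Step 3: the case $u^*>t$.* Extend $p$ by $p(q)=u^*$ for $q\le t$. It is then continuous and nonincreasing on $[0,1]$, with a unique fixed point $q_\infty\in(t,1)$. Consider the modified path that takes good steps with probability $u^*$ at closed states. It agrees with the review path until $n_\rho$.

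We show that $q^N(z_n)\to q_\infty$ almost surely on the modified path, by a standard urn argument (compare [8, 4]). The probability of a good step lies between $p(q^N)$ and $p(q^D)$. So it differs from $p(q^N(z_n))$ by at most a deterministic $o(1)$. By the martingale strong law, all centered partial sums of the steps up to index $n$ are $o(n)$.

Let $i\le n$ be the last index with $q^N(z_i)\le q_\infty$, or $0$ if there is none. The first $i$ reviews include at most $q_\infty i+O(1)$ good ones. After index $i$, $p(q^N)\le q_\infty$. So the first $n$ reviews include at most $q_\infty n+o(n)$ good ones. The lower bound is symmetric.

On $\{n_\rho=\infty\}$, the numbers $h_\rho(z_n)$ are therefore positive and converge to $h(q_\infty)>0$. Given such a path, the expected time to obtain any fixed number of reviews is finite, so $\Phi/T\to h(q_\infty)$. On $\{n_\rho<\infty\}$, Lemma A.1 gives $\Phi/T\to0$. By bounded convergence,
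$$W(\rho)/T\to h(q_\infty)\,\mathbb P(n_\rho=\infty).$$

It remains to show that the survival probability is strictly increasing. Apply the convergence above with share $\rho'$. For every large $n$, it gives a state with $n$ reviews and $q^N<(1+q_\infty)/2$ from which the path stays open forever with positive probability. By Lemma A.2, every state with $n$ reviews and a larger belief has this property too. In Step 1 with $i$ large, the upper path ends at such a state. Hence $\mathbb P(n_\rho<\infty=n_{\rho'})>0$. $\square$

**Proof of Corollary 1.** Take $G_0=1$, $N_0=2$, $P_k$ uniform on $[-3,3]$ and $A_k$ uniform on $[-5/4,-1/4]$. This market is regular, with $t=1/4$ and $u^*\ge11/24$ for both skills. By Theorem 4, for some $c'>0$ and all large $T$, we have $d\le-2c'T$ for both skills.

Now give $A_k$ the density proportional to $\exp(-\lambda(a+1/4)^+)$ on $[-5/4,1/4]$. The new market is rich and its densities are log-concave. As $\lambda\to\infty$, the law of $A_k$ converges in total variation to the original one. Since $K$ is finite, $d\le-c'T$ for large $\lambda$. $\square$

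## C Proofs from Section 4

**Proof of Proposition 1.** By (A.3), it suffices to show that $\Lambda_k(z)\le w_k$. Let $a_i$ be the probability that a majority worker is hired $i$ periods after starting from $z$. Then
$$h(q^N)J(p(q^N))=V_k(z)-V_{k+1}(z)=\sum_{i\ge0}a_i(w_{k+i}-w_{k+i+1})\in[0,w_k].$$
Lemmas A.1(a) and A.2, applied to the remaining career, give $V_{k+1}(z^+)\ge V_{k+1}(z^-)$. So $J$ is nondecreasing.

If $h(q^D)>0$, then $h(q^N)>0$ and $J(p(q^D))\ge J(p(q^N))\ge0$. Thus the term subtracted in $\Lambda_k(z)$ is always nonnegative, and $\Lambda_k(z)\le w_k$. $\square$

**Proof of Corollary 2.** Minority welfare under a diluting policy is $\mathbb E\,W(\rho')$. Part 1 follows from Theorem 1. Part 2 follows from Theorem 4 by bounded convergence, using $W(\rho')/T\le1$ in its first case and the uniform bound from Step 2 in its second. Perfect screening changes minority welfare by exactly $d$, so part 3 follows from Theorem 3. $\square$

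## D Auxiliary lemmas

**Lemma D.1.** *(a) (Pinsker's inequality; Lemma 2.5 in [16].) Any two probability laws satisfy $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.*

*(b) Two Bernoulli laws whose log-odds differ by $\lambda$ have $\mathrm{KL}\le\lambda^2/8$.*

*Proof of (b).* The divergence is the first-order Taylor remainder of $s\mapsto\ln(1+e^s)$ between the two log-odds. The second derivative of this function is at most $1/4$. $\square$

**Lemma D.2.** *Let $X,Y$ be as in Lemma B.1. Put $\sigma=\sqrt{2j}/\epsilon$ and $\Delta=\mathbb EY-\mathbb EX$.*

*(a) Both means are at most $2j/\epsilon$, both variances are at most $\sigma^2$, and $\Delta/\sigma\ge\rho\sqrt j/12$.*

*(b) For some positive integer $m\le7j/\epsilon$, both $\mathbb P(X\ge m)$ and $\mathbb P(Y<m)$ are at most $576/(\rho^2j)$.*

*(c) For some positive integer $m\le7j/\epsilon$, we have $\mathbb P(Y\ge m)-\mathbb P(X\ge m)\ge\min\{1,\rho\sqrt j\}/216$.*

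*Proof.* (a) All three parameters are at least $\epsilon$, and
$$\Delta=j\Big(\frac1{a'}-\frac1a\Big)=\frac{j\rho(1-2\epsilon)}{2\epsilon(2-\rho)}\ge\frac{j\rho}{8\epsilon}.$$

(b) Take $m=\lceil(\mathbb EX+\mathbb EY)/2\rceil$. Chebyshev's inequality bounds both probabilities by $4\sigma^2/\Delta^2$.

(c) In Bernoulli$(a)$ trials, keep each success with probability $a'/a$. The wait for a kept success is geometric with parameter $a'$. It equals the wait for the first success plus an independent remainder. This remainder is zero with probability $a'/a$ and is otherwise geometric with parameter $a'$.

We may therefore write $Y=X+U$, where $U$ is a sum of $j$ independent remainders and is independent of $X$. The second moment of each remainder is at most $2/\epsilon$ times its mean. So $\mathbb EU=\Delta$ and $\mathbb EU^2\le\Delta^2+2\Delta/\epsilon$.

Let $r=\lceil\Delta/2+1/\epsilon\rceil$. From $(U-r)^+\le U^2/(4r)$ we get $\mathbb E\min\{U,r\}\ge\Delta/2$.

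Let $I$ be the set of positive integers in $(\mathbb EX-2\sigma,\;\mathbb EX+2\sigma+r]$. It has at most $6\sigma+\Delta/2$ elements, and each is at most $7j/\epsilon$. Since $\mathbb P(|X-\mathbb EX|\le2\sigma)\ge3/4$,
$$\sum_{m\in I}\mathbb P(X<m\le Y)\ge\tfrac34\,\mathbb E\min\{U,r\}\ge\tfrac38\Delta .$$
So some term is at least $3\Delta/(48\sigma+4\Delta)\ge\min\{1,\Delta/\sigma\}/18$. Now apply (a). $\square$

## E Extension: Taste-based social bias

The bound $d\le\rho T$ relies on bias leaving the content of reviews unchanged. In the first taste-based model of [12, Appendix E.1], all employers hold belief $q^N$. A $D$ employer subtracts a constant $r>0$ from her utility for a minority worker, both when hiring and when reviewing.

**Proposition E.1.** *In this model, if $\rho\eta T\to\infty$, there are rich markets and values of $r$ for which $d=(1-o(1))T$.*

*Proof.* Take the prior and the thresholds $\theta_1<\theta_2$ of the one-strike market. Give every employer the good type, and set $r=\theta_2-\theta_1$. Toward a minority worker, a $D$ employer then acts as a bad type with belief $q^N$. She hires him, and her review ends his career.

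Majority welfare is $T$. Minority welfare is $\sum_kw_k(1-\rho\eta)^{k-1}\le1/(\rho\eta)=o(T)$. The approximation in Lemma A.3 applies to both $A_k$ and $A_k-r$. $\square$

## References

[1] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar. 2022. Learning from reviews: The selection effect and the speed of learning. *Econometrica* 90, 6.

[2] A. Bardhi, Y. Guo, and B. Strulovici. 2023. Early-career discrimination: Spiraling or self-correcting? Working paper.

[3] G. S. Becker. 1993. Nobel lecture: The economic way of looking at behavior. *Journal of Political Economy* 101, 3.

[4] O. Besbes and M. Scarsini. 2018. On information distortions in online ratings. *Operations Research* 66, 3.

[5] J. A. Bohren, A. Imas, and M. Rosenberg. 2019. The dynamics of discrimination: Theory and evidence. *American Economic Review* 109, 10.

[6] Y.-K. Che, K. Kim, and W. Zhong. 2020. Statistical discrimination in ratings-guided markets. arXiv:2004.11531.

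[7] R. G. Fryer. 2007. Belief flipping in a dynamic model of statistical discrimination. *Journal of Public Economics* 91.

[8] B. M. Hill, D. Lane, and W. Sudderth. 1980. A strong law for some generalized urn processes. *Annals of Probability* 8, 2.

[9] S. Kakade and J. Langford. 2002. Approximately optimal approximate reinforcement learning. In *Proceedings of ICML*.

[10] J. Komiyama and S. Noda. 2021. On statistical discrimination as a failure of social learning: A multi-armed bandit approach. Working paper.

[11] X. Lambin and E. Palikot. 2026. Fighting discrimination with reputation: The case of online platforms. arXiv:2607.05627.

[12] F. Monachou and I. Ashlagi. 2019. Discrimination in online markets: Effects of social bias on learning from reviews and policy design. In *Advances in Neural Information Processing Systems* 32, with supplementary material.

[13] P. Onuchic. 2023. Recent contributions to theories of discrimination. arXiv:2205.05994.

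[14] M. Smit and F. P. Santos. 2026. Fairness dynamics in digital economy platforms with biased ratings. In *Proceedings of AAMAS*. arXiv:2602.16695.

[15] F. Teng, T. Botelho, and K. Sudhir. 2023. Can customer ratings be discrimination amplifiers? Evidence from a gig economy platform. Working paper.

[16] A. B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.
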